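\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\oz}{\bar z}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\codim}{codim}

\title{Necessary and Sufficient Conditions for Exact Differential Stability Formulas in Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yen, An, Huong, and Luan [arXiv:2412.11996] computed the subdifferential and the singular subdifferential of the optimal value function of a parametric program with generalized polyhedral convex data. We extend their formulas, in Hausdorff locally convex spaces, to the largest possible classes of convex objective functions and convex constraint maps. In Banach spaces, we then determine the constraint maps for which the weak$^*$ closure in the subdifferential formula can be deleted for every generalized polyhedral convex objective. Among generalized polyhedral convex maps, we also characterize those for which the norm closure suffices and those for which the known lower estimates are exact. Moreover, the known formulas, taken together, force a closed convex constraint map to be locally generalized polyhedral. The main tool is an infinite-dimensional counterpart of a theorem of Mirkil: a closed convex cone in a Banach space is generalized polyhedral if and only if all its cones of feasible directions are closed and all those of its polar are weakly$^*$ closed.
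\end{abstract}

\section{Introduction}

The link between multipliers of a convex program and subgradients of its optimal value function is classical; see Rockafellar~\cite[Theorem~29.1]{R70}. For infinite-dimensional problems with an objective function $\varphi(x,y)$ and a constraint $y\in G(x)$, subdifferential formulas for the optimal value function $\mu$ were given by An and Yen~\cite{AY15} and by Mordukhovich et al.~\cite{MNRT17}; see~\cite{LMNW25} for recent work. Such formulas usually rest on a qualification condition that ties $\varphi$ to $G$, either of interior type or of closedness type as in~\cite{BJ05}. Without it, one has limiting formulas that involve approximate subdifferentials~\cite{AG21,HP93}.

For generalized polyhedral convex data, no qualification condition is needed. Building on the sum rule of Luan, Yao, and Yen~\cite{LYY18}, An, Luan, and Yen~\cite{ALY24} found lower and upper estimates for the subdifferential and the singular subdifferential of $\mu$. The main theorem of Yen, An, Huong, and Luan~\cite{YAHL24} states that the upper estimates, which contain a weak$^*$ closure, are equalities. That paper also gives an example where the lower estimates are strict, and it removes the closure when $\varphi$ or $G$ is polyhedral (see also~\cite[Theorem~4.1]{LNTY23}).

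Beyond polyhedrality, the closest results that we know are the sum rules of Correa, Hantoute, and L\'opez~\cite{CHL16}. They express the subdifferential of a sum as the weak$^*$ closure of the sum of the subdifferentials, under closedness of the cones generated by the shifted epigraphs or under relative interior assumptions. These are sufficient conditions.

The aim of this paper is to find the exact range of validity of the formulas in~\cite{YAHL24}. First, we prove the main theorem of~\cite{YAHL24} for convex data under one condition on $\varphi$ and one on $G$, and we show that both conditions are necessary (Theorem~\ref{main}). They hold in some cases where the sum rule with closure is false. Second, we prove that in Banach spaces the conclusions of~\cite{YAHL24}, taken together, characterize local generalized polyhedrality of the constraint map (Corollary~\ref{converse}). This depends on a characterization of generalized polyhedral convex cones (Theorem~\ref{cones}), whose finite-dimensional predecessors are due to Mirkil~\cite{M57} and Klee~\cite{K59}. Characterizations of other kinds appear in~\cite{BH11,LYY18}. Third, we give necessary and sufficient conditions on $G$ for deleting the weak$^*$ closure, for replacing it by the norm closure, and for exactness of the lower estimates (Theorem~\ref{classification}).

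Section~\ref{s2} fixes the notation and poses three questions. They are answered in Sections~\ref{s3}, \ref{s4}, and~\ref{s5}. Section~\ref{s6} contains final comments.

\section{Basic Definitions and Preliminaries}\label{s2}

Unless stated otherwise, $X$ and $Y$ are real Hausdorff locally convex spaces. Put $Z=X\times Y$ and $\pi(x,y)=x$. A bar over a subset of a dual space denotes its weak$^*$ closure. We write $\delta(\cdot;C)$ for the indicator function of $C$, $\cone C=\R_+C$, and $E^\perp$ for the annihilator of a linear subspace $E$. The polar of a cone $Q\subset Z$ is $Q^\circ=\{z^*\in Z^*\mid \la z^*,v\ra\le0\ \forall v\in Q\}$. If a convex function $f$ is finite at $z$, then $\partial f(z)$ is its subdifferential in the sense of convex analysis. Its singular subdifferential $\partial^\infty f(z)$ equals the normal cone to $\dom f$ at $z$; see~\cite[Proposition~4.2]{AY15}.

A set is \emph{polyhedral} if it is an intersection of finitely many closed half-spaces. It is \emph{generalized polyhedral convex} (\emph{gpc}) if it is the intersection of a polyhedral set with a closed affine subspace~\cite{BS00}. These terms apply to functions through their epigraphs and to set-valued maps through their graphs. A set is \emph{finitely generated} if it is the sum of the convex hull of a nonempty finite set and the convex cone generated by a finite set.

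\begin{theorem}[{See \cite[Theorem~2.7]{LY20} and \cite[Theorems~3.2 and~4.14]{LYY18}}]\label{rep}
A nonempty subset of a Hausdorff locally convex space is gpc if and only if it is the sum of a finitely generated set and a closed linear subspace. If $f$ is a proper gpc function and $z\in\dom f$, then $\dom f$ is gpc and $\partial f(z)=P+E^\perp$, where $P$ is finitely generated and $E$ is the closed linear subspace parallel to the affine hull of $\dom f$.
\end{theorem}

For a proper convex function $\varphi:Z\to\R\cup\{+\infty\}$ and a map $G:X\rightrightarrows Y$ with convex graph, consider the problem
\begin{equation}\tag{$P_x$}
\min\{\varphi(x,y)\mid y\in G(x)\}
\end{equation}
and its optimal value $\mu(x)=\inf\{\varphi(x,y)\mid y\in G(x)\}$. Fix $\oz=(\ox,\oy)\in Z$. We call the pair $(\varphi,G)$ \emph{admissible} if $\oy\in G(\ox)$ and $\mu(\ox)=\varphi(\oz)\in\R$. When $G$ is fixed, we simply say that $\varphi$ is admissible. Note that
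\begin{equation}\label{single}
\dom\varphi\cap\gph G=\{\oz\}\ \Longrightarrow\ (\varphi,G)\text{ is admissible and }\partial\mu(\ox)=\partial^\infty\mu(\ox)=X^*.
\end{equation}

The cones of feasible directions of $\dom\varphi$ and $\gph G$ at $\oz$ are
\[
D=\cone(\dom\varphi-\oz),\qquad K=\cone(\gph G-\oz),
\]
and $N=K^\circ$ is the normal cone to $\gph G$ at $\oz$. With $\Omega=\partial\varphi(\oz)+N$, put
\[
A_0=\{x^*\mid (x^*,0)\in\Omega\},\qquad A=\overline{A_0},\qquad B=\{x^*\mid (x^*,0)\in\overline\Omega\}.
\]
In terms of the coderivative $D^*G(\oz)(y^*)=\{x^*\mid (x^*,-y^*)\in N\}$, one has
\[
A_0=\bigcup_{(x^*,y^*)\in\partial\varphi(\oz)}\big(x^*+D^*G(\oz)(y^*)\big).
\]
Replacing $\partial\varphi(\oz)$ by $\partial^\infty\varphi(\oz)=D^\circ$ defines $A_0^\infty$, $A^\infty$, and $B^\infty$. These six sets are those of~\cite{YAHL24}.

\begin{theorem}[{See \cite[Theorems~4.1, 5.1, and~5.2]{YAHL24}}]\label{known}
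Let $(\varphi,G)$ be admissible, with $\varphi$ and $G$ gpc. Then
\begin{equation}\label{exact}
\partial\mu(\ox)=B\quad\text{and}\quad\partial^\infty\mu(\ox)=B^\infty.
\end{equation}
If moreover $\varphi$ or $G$ is polyhedral, then $\partial\mu(\ox)=A_0$ and $\partial^\infty\mu(\ox)=A^\infty_0$.
\end{theorem}

We will use the subspaces
\[
L=K-K,\qquad \Lambda=K\cap(-K).
\]
If $G$ is gpc, then so is $K$, since it is described by the constraints active at $\oz$. Whenever $K$ is gpc, Theorem~\ref{rep} shows that $L$ is closed and that $\Lambda$ has finite codimension in $L$. If $\varphi$ is gpc as well and $E$ is the subspace parallel to the affine hull of $\dom\varphi$, the same theorem gives a finitely generated set $P\subset Z^*$ such that
\begin{equation}\label{PV}
\Omega=P+V,\qquad \overline\Omega=P+\overline V,\qquad\text{where } V=E^\perp+L^\perp.
\end{equation}
Indeed, $P+\overline V$ is gpc for the weak$^*$ topology, hence closed.

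The following classical results are needed in Section~\ref{s4}.

\begin{theorem}\label{classical}
\begin{itemize}
\item[\rm(a)] {\rm(Mirkil~\cite{M57})} A closed convex cone $Q$ in a finite-dimensional space is polyhedral if all its projections are closed, that is, if $Q+E$ is closed for every linear subspace $E$.
\item[\rm(b)] {\rm(James~\cite{J64})} A nonempty bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it.
\item[\rm(c)] {\rm(Dixmier and Ng~\cite{N71})} A normed space whose closed unit ball is compact in some Hausdorff locally convex topology is linearly isometric to a dual Banach space.
\item[\rm(d)] {\rm(Lindenstrauss~\cite{L66})} Every infinite-dimensional dual Banach space has a finite-dimensional subspace whose unit ball is not a polytope.
\end{itemize}
\end{theorem}

Theorem~\ref{known} leads to three questions.

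\smallskip
\textbf{Question 1.} \textit{What are the largest classes of objective functions and constraint maps, containing the gpc ones, for which the formulas~\eqref{exact} hold?}

\smallskip
\textbf{Question 2.} \textit{Is generalized polyhedrality of $G$ necessary for the conclusions of Theorem~\ref{known}, taken together?}

\smallskip
\textbf{Question 3.} \textit{For which maps $G$ can the weak$^*$ closure in $B$ be deleted or replaced by the norm closure, and for which maps are the lower estimates $A$ and $A^\infty$ exact?}

\section{Solution to Question 1}\label{s3}

For $v\in Z$, let
\[
p(v)=\inf_{t>0}\frac{\varphi(\oz+tv)-\varphi(\oz)}{t},\qquad \sigma(v)=\sup\{\la z^*,v\ra\mid z^*\in\partial\varphi(\oz)\},
\]
where $\sup\emptyset=-\infty$. Thus $p$ is the directional derivative of $\varphi$ at $\oz$, and $\sigma\le p$. The first lemma is a standard computation with support functions.

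\begin{lemma}\label{support}
Let $(\varphi,G)$ be admissible. Then
\begin{align}
\partial\mu(\ox)&=\{x^*\mid \la x^*,u\ra\le p(u,w)\ \ \forall (u,w)\in K\},\label{d1}\\
B&=\{x^*\mid \la x^*,u\ra\le \sigma(u,w)\ \ \forall (u,w)\in\overline K\},\label{d2}\\
\partial^\infty\mu(\ox)&=\{x^*\mid \la x^*,u\ra\le 0\ \ \forall (u,w)\in D\cap K\},\label{d3}\\
B^\infty&=\{x^*\mid \la x^*,u\ra\le 0\ \ \forall (u,w)\in\overline D\cap\overline K\}.\label{d4}
\end{align}
In particular, $A_0\subset A\subset B\subset\partial\mu(\ox)$ and $A^\infty_0\subset A^\infty\subset B^\infty\subset\partial^\infty\mu(\ox)$.
\end{lemma}

\begin{proof}
One has $x^*\in\partial\mu(\ox)$ if and only if $\la x^*,x-\ox\ra\le\varphi(z)-\varphi(\oz)$ for all $z=(x,y)\in\gph G$. For $v\in K$, we may take $z=\oz+tv$ with small $t>0$, divide by $t$, and let $t\downarrow0$. This gives one inclusion in~\eqref{d1}. The other follows from $p(z-\oz)\le\varphi(z)-\varphi(\oz)$.

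If $\partial\varphi(\oz)=\emptyset$, both sides of~\eqref{d2} are empty. Otherwise the support function of the convex set $\Omega$ is $\sigma+\delta(\cdot;\overline K)$, and~\eqref{d2} follows by separation in the weak$^*$ topology.

Since $\dom\mu=\pi(\dom\varphi\cap\gph G)$, convexity gives $\cone(\dom\mu-\ox)=\pi(D\cap K)$. This proves~\eqref{d3}. Finally, $\overline{D^\circ+K^\circ}=(\overline D\cap\overline K)^\circ$ by the bipolar theorem, which proves~\eqref{d4}.
\end{proof}

Each of the next conditions involves only one of $\varphi$ and $G$.
\begin{itemize}
\item[(C1)] $p(u,w)=\sigma(u,w)$ whenever $u\ne0$, and $\sigma(0,w)\ge0$ whenever $p(0,w)\ge0$.
\item[(C2)] $K$ is closed.
\item[(S1)] $\overline D\setminus D\subset\{0\}\times Y$.
\item[(S2)] $\overline K\setminus K\subset\{0\}\times Y$.
\end{itemize}

\begin{theorem}\label{main}
Let $X$ and $Y$ be Hausdorff locally convex spaces.
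\begin{itemize}
\item[\rm(a)] If $(\varphi,G)$ is admissible and {\rm(C1)}, {\rm(C2)} hold, then $\partial\mu(\ox)=B$.
\item[\rm(b)] If a proper convex function $\varphi$ with $\oz\in\dom\varphi$ violates {\rm(C1)}, there is a gpc map $G$ such that $(\varphi,G)$ is admissible and $\partial\mu(\ox)\ne B$.
\item[\rm(c)] If a convex map $G$ with $\oz\in\gph G$ violates {\rm(C2)}, there is an admissible gpc function $\varphi$ with one-dimensional domain such that $\partial\mu(\ox)\ne B$.
\item[\rm(d)] Assertions {\rm(a)--(c)} remain true when $\partial\mu(\ox)$, $B$, {\rm(C1)}, {\rm(C2)} are replaced by $\partial^\infty\mu(\ox)$, $B^\infty$, {\rm(S1)}, {\rm(S2)}.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $x^*\in\partial\mu(\ox)$ and $(u,w)\in\overline K=K$. By~\eqref{d1}, $\la x^*,u\ra\le p(u,w)$. In both cases $u\ne0$ and $u=0$, condition (C1) yields $\la x^*,u\ra\le\sigma(u,w)$. Hence $x^*\in B$ by~\eqref{d2}.

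(b) Whichever part of (C1) fails, there are $v=(u,w)$ and $x^*\in X^*$ with
\[
\sigma(v)<\la x^*,u\ra\le p(v).
\]
Let $\gph G=\oz+\R_+v$. If $u\neq0$, then $G(\ox)=\{\oy\}$. If $u=0$, then $p(v)\ge0$, so $\oz$ minimizes $\varphi$ on $\gph G$. The pair is admissible in either case, and $x^*\in\partial\mu(\ox)\setminus B$ by~\eqref{d1} and~\eqref{d2}.

(c) Take $v\in\overline K\setminus K$ and $a\in Z^*$ with $\la a,v\ra=-1$. Put $\varphi(z)=\la a,z-\oz\ra+\delta(z-\oz;\R_+v)$. Then~\eqref{single} applies, whereas $0\notin B$ because $\sigma(v)\le p(v)=-1$.

(d) Under (S1) and (S2), each $(u,w)\in\overline D\cap\overline K$ with $u\ne0$ belongs to $D\cap K$. So the sets~\eqref{d3} and~\eqref{d4} coincide. Now let $v=(u,w)$ with $u\ne0$. If $v\in\overline D\setminus D$, take $\gph G=\oz+\R_+v$. If $v\in\overline K\setminus K$, take $\varphi=\delta(\cdot;\oz+\R_+v)$. In both cases~\eqref{single} applies, while~\eqref{d4} gives $B^\infty\subset\{x^*\mid\la x^*,u\ra\le0\}\neq X^*$.
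\end{proof}

\begin{remark}\label{scope}
Condition (C1) holds if $p$ is lower semicontinuous, because then $p$ is a proper lower semicontinuous sublinear function and $p=\sigma$. This is the case if $\cone(\epi\varphi-(\oz,\varphi(\oz)))$ is closed, as in~\cite{CHL16}, since that cone then equals $\epi p$. It remains the case after a continuous convex function is added to $\varphi$. In particular, gpc data satisfy all four conditions, and Theorem~\ref{main} contains~\eqref{exact}. By (b)--(d), it also contains every extension of~\eqref{exact} to convex data that imposes separate assumptions on $\varphi$ and on $G$. Qualification conditions linking $\varphi$ to $G$ are of a different nature and are not covered by this statement.
\end{remark}

\begin{example}
Let $X=Y=\R$, $\oz=0$, $\gph G=\{0\}\times\R$, and let $\varphi$ be the indicator function of $\{(x,y)\mid y^2\le x\}$. Then $D=\{(u,w)\mid u>0\}\cup\{0\}$, $p=\delta(\cdot;D)$, and $\sigma=\delta(\cdot;\overline D)$. All four conditions hold. However, $\partial(\varphi+\delta(\cdot;\gph G))(0)=\R^2$ and $\overline\Omega=\R\times\{0\}$. So Theorem~\ref{main} applies although the sum rule with closure fails.
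\end{example}

\begin{example}\label{supnorm}
Let $X=\ell_2$, $Y=\R$, and $G(x)=[\sup_n|x_n|,+\infty)$. The graph is a closed convex cone. It is infinite-dimensional and contains no line, so it is not gpc. Near each of its nonzero points $(x,y)$ it coincides with a polyhedral set, because $y>0$ and $x_n\to0$. Thus (C2) holds at every point of the graph.
\end{example}

\section{Necessity of Generalized Polyhedrality}\label{s4}

To answer Question~2, we first characterize gpc cones. For a convex cone $K$ and $k\in K$, the cone of feasible directions of $K$ at $k$ is $K+\R k$.

\begin{theorem}\label{cones}
Let $K$ be a closed convex cone in a Banach space $Z$, and let $N=K^\circ$. The following properties are equivalent.
\begin{itemize}
\item[\rm(a)] $K$ is gpc.
\item[\rm(b)] $K+\R k$ is closed for every $k\in K$, and $N+\R f$ is weakly$^*$ closed for every $f\in N$.
\item[\rm(c)] $K\cap F$ is polyhedral in $F$ for every finite-dimensional subspace $F\subset Z$, and $N+\R f$ is weakly$^*$ closed for every $f\in N$.
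\end{itemize}
\end{theorem}

\begin{proof}
The implication (a)$\Rightarrow$(b) follows from Theorem~\ref{rep}.

(b)$\Rightarrow$(c). Let $Q=K\cap F$, let $E$ be a subspace of $F$, and choose $k$ in the relative interior of $Q\cap E$. The cone $Q+\R k=(K+\R k)\cap F$ is closed. Its intersection with $E$ is $(Q\cap E)+\R k$, which is a linear subspace. In finite dimensions, the sum of a closed convex cone and a subspace is closed whenever their intersection is a subspace~\cite[Corollary~9.1.3]{R70}. Hence $Q+E=(Q+\R k)+E$ is closed, and Theorem~\ref{classical}(a) applies.

(c)$\Rightarrow$(a). We proceed in four steps.

\smallskip
\emph{Step 1: there is $e\in N$ with $N+\R e=N-N$.} For $f\in N$, put
\[
I_f=(N+\R f)\cap\big(-(N+\R f)\big)=\{g\in Z^*\mid f\pm tg\in N\text{ for some }t>0\}.
\]
This is a norm-closed linear subspace containing $f$. An element $g\in N$ lies in $I_f$ as soon as $f-g\in N$. The set $\{g\in I_f\mid f\pm g\in N\}$ is closed, convex, symmetric, and absorbing in the Banach space $I_f$. By Baire's theorem, there is $\rho_f>0$ such that
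\begin{equation}\label{baire}
f+g\in N\quad\text{for all }g\in I_f\text{ with }\|g\|\le\rho_f.
\end{equation}

Suppose that $N\not\subset I_f$ for every $f\in N$. Starting from $s_0=0$, choose $f_n\in N\setminus I_{s_{n-1}}$ with $\|f_n\|\le2^{-n}$, and put $s_n=s_{n-1}+f_n$. Let $s=\lim s_n\in N$. Since $s-f_n\in N$, all $f_n$ and all $s_n$ belong to $I_s$. For large $n$, property~\eqref{baire} at $s$ gives
\[
s_n-f_{n+1}=s+(s_n-s-f_{n+1})\in N.
\]
Then $f_{n+1}\in I_{s_n}$, a contradiction. Hence $N\subset I_e$ for some $e\in N$, and so $I_e=N+\R e=N-N$.

\smallskip
\emph{Step 2: reduction to a cone with a bounded base.} By Step~1, the subspace $N-N$ is weakly$^*$ closed. Its annihilator in $Z$ is $\Lambda=K\cap(-K)$, so $N-N=\Lambda^\perp$. The cone $K/\Lambda$ is closed in $Z/\Lambda$, and its polar in $(Z/\Lambda)^*=\Lambda^\perp$ is $N$. Its finite-dimensional sections are linear images of finite-dimensional sections of $K$. Thus it satisfies (c). By Theorem~\ref{rep}, it suffices to prove that $K/\Lambda$ is finitely generated.

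We may therefore assume that $\Lambda=\{0\}$ and $K\ne\{0\}$. Now $I_e=Z^*$, and~\eqref{baire} yields $\la e,z\ra\le-\rho_e\|z\|$ for $z\in K$. Consequently,
\[
\Sigma=\{z\in K\mid\la e,z\ra=-1\}
\]
is a nonempty bounded closed convex set with $K=\cone\Sigma$.

\smallskip
\emph{Step 3: $\Sigma$ is weakly compact.} Let $g\in Z^*$, $\alpha=\sup_\Sigma g$, and $f=g+\alpha e$. Then $\sup_\Sigma f=0$, so $f\in N$. Suppose that this supremum is not attained. Then $K\cap\ker f=\{0\}$, and the bipolar theorem gives
\[
N+\R f=\overline{N+\R f}=(K\cap\ker f)^\circ=Z^*.
\]
Hence $-e-\lambda f\in N$ for some $\lambda\in\R$. This means that $\lambda\la f,z\ra\ge1$ for all $z\in\Sigma$, which is incompatible with $\sup_\Sigma f=0$. Thus $g$ attains its supremum on $\Sigma$, and Theorem~\ref{classical}(b) applies.

\smallskip
\emph{Step 4: $\Sigma$ is finite-dimensional.} Otherwise, take linearly independent points $z_1,z_2,\ldots\in\Sigma$ and put
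\[
z_0=\sum_{n\ge1}2^{-n}z_n\in\Sigma,\qquad U=(\Sigma-z_0)\cap(z_0-\Sigma).
\]
The set $U$ is convex, symmetric, and weakly compact. For every $n\geq1$, both points
\[
z_0+2^{-n}(z_n-z_0)\quad\text{and}\quad z_0-2^{-n}(z_n-z_0)=2^{-n}z_0+\sum_{j\ge1,\,j\ne n}2^{-j}z_j
\]
lie in $\Sigma$. So $2^{-n}(z_n-z_0)\in U$, and the linear span $W$ of $U$ is infinite-dimensional. The Minkowski functional of $U$ is a norm on $W$ with closed unit ball $U$. By Theorem~\ref{classical}(c), $W$ is a dual Banach space for this norm.

Let $F\subset W$ be a finite-dimensional subspace. The set $\Sigma\cap(z_0+F)$ is the intersection of the polyhedral cone $K\cap(F+\R z_0)$ with an affine subspace. Hence $(\Sigma-z_0)\cap F$ is a polytope, and so is $U\cap F$. This contradicts Theorem~\ref{classical}(d).

Thus $K$ is finite-dimensional. By (c), it is finitely generated.
\end{proof}

Neither half of (b) is enough, even in a Hilbert space. The cone $\gph G$ in Example~\ref{supnorm} satisfies the first half, its polar satisfies the second half, and neither cone is gpc.

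We return to $(P_x)$ and to the notation $K=\cone(\gph G-\oz)$.

\begin{theorem}\label{free}
Let $X,Y$ be Banach spaces, $G$ a convex map, and $\oz\in\gph G$. The following properties are equivalent.
\begin{itemize}
\item[\rm(a)] $\partial\mu(\ox)=A_0$ for every admissible $\varphi$ that is either polyhedral or gpc with finite-dimensional domain.
\item[\rm(b)] $K$ is gpc.
\end{itemize}
If $\gph G$ is closed, they are also equivalent to the next property.
\begin{itemize}
\item[\rm(c)] $\gph G$ coincides with a gpc set in a neighborhood of $\oz$.
\end{itemize}
\end{theorem}

\begin{proof}
(b)$\Rightarrow$(a). By Theorem~\ref{main}, $\partial\mu(\ox)=B$. In~\eqref{PV}, the subspace $E^\perp$ has finite dimension or finite codimension. In both cases, $V$ is the sum of a weakly$^*$ closed subspace and a finite-dimensional one. So $V=\overline V$ and $B=A_0$.

(a)$\Rightarrow$(b). Since $A_0\subset B\subset\partial\mu(\ox)$, Theorem~\ref{main}(c) shows that $K$ is closed. Let $E\subset Z$ be a closed subspace of finite dimension or finite codimension. Given $a\in\overline{N+E^\perp}$, put
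\begin{equation}\label{test}
\varphi(z)=-\la a,z-\oz\ra+\delta(z-\oz;E).
\end{equation}
As $a$ is nonpositive on $K\cap E$, we have $\varphi\ge0=\varphi(\oz)$ on $\gph G$. Thus $\varphi$ is admissible and $0\in\partial\mu(\ox)=A_0$. This says that $0\in-a+E^\perp+N$. We have shown that $N+E^\perp$ is weakly$^*$ closed.

Taking $E=\ker f$, we see that $N+\R f$ is weakly$^*$ closed for every $f\in N$. Next, let $F\subset Z$ be a finite-dimensional subspace and $r:Z^*\to F^*$ the restriction map. Every subspace $H$ of $F^*$ is the annihilator of a subspace $E\subset F$, and
\[
r^{-1}(r(N)+H)=N+E^\perp.
\]
Since $r$ has a continuous linear right inverse, $r(N)+H$ is closed. By Theorem~\ref{classical}(a), $r(N)$ is polyhedral. So is its polar in $F$, which is $K\cap F$. Theorem~\ref{cones} now gives (b).

The implication (c)$\Rightarrow$(b) holds because $K$ depends only on the part of $\gph G$ near $\oz$.

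(b)$\Rightarrow$(c). Let $C=\gph G-\oz$ be closed. Write $L=\Lambda\oplus F$ with $\dim F<\infty$, so that $K=\Lambda+(K\cap F)$. By Baire's theorem, $C_1=C\cap(-C)\cap\Lambda$ is a neighborhood of $0$ in $\Lambda$. The cone $K\cap F$ has finitely many generators, which can be chosen in $C$. The convex hull $C_2$ of these generators and $0$ is a neighborhood of $0$ in $K\cap F$. Hence $\frac12(C_1+C_2)\subset C$ is a neighborhood of $0$ in $K$. Since $C\subset K$, the sets $\gph G$ and $\oz+K$ coincide near $\oz$.
\end{proof}

The next statement is a converse of Theorem~\ref{known} and settles Question~2.

\begin{corollary}\label{converse}
Let $X,Y$ be Banach spaces and let $G$ have a closed convex graph. The following properties are equivalent.
\begin{itemize}
\item[\rm(a)] At every $\oz\in\gph G$, one has $\partial\mu(\ox)=B$ for all admissible gpc functions $\varphi$, and $\partial\mu(\ox)=A_0$ for all admissible polyhedral functions $\varphi$.
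\item[\rm(b)] Near each of its points, $\gph G$ coincides with a gpc set.
\end{itemize}
\end{corollary}

\begin{proof}
Theorems~\ref{main} and~\ref{free} give (b)$\Rightarrow$(a). Assume (a). By Theorem~\ref{main}(c), $\cone(\gph G-z)$ is closed for every $z\in\gph G$. Fix $\oz\in\gph G$ and $k\in K$, scaled so that $\oz+k\in\gph G$. Then
\[
K+\R k=\cone\big(\gph G-(\oz+\tfrac12k)\big)
\]
is closed. For $f\in N$, the functions~\eqref{test} with $E=\ker f$ are polyhedral. So the preceding proof shows that $N+\R f$ is weakly$^*$ closed. By Theorem~\ref{cones}, $K$ is gpc, and (b) follows from Theorem~\ref{free}.
\end{proof}

\section{Further Investigations on the Closure and the Lower Estimates}\label{s5}

In this section, $X$ and $Y$ are Banach spaces. Let $B_s$ be the set of all $x^*$ such that $(x^*,0)$ lies in the norm closure of $\Omega$. Clearly, $A_0\subset B_s\subset B$. Recall that a bounded operator is \emph{upper semi-Fredholm} if its kernel is finite-dimensional and its range is closed.

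Our counterexamples come from tilting a subspace by a small compact operator, a familiar device in the theory of quasi-complements. In the next two lemmas, $K$ is gpc and $\codim L=\infty$.

\begin{lemma}\label{tilt}
Let $S$ be a closed subspace of $\Lambda$, and let $(h_n)$ be a sequence in the unit ball of $S^*$ that separates the points of $S$. There is a compact operator $J:S\to Z$ such that $\|J\|\le\frac14$, $Jv\notin L$ for $v\ne0$, and $J^*(Z^*)$ lies in the norm-closed linear span of $(h_n)$.
\end{lemma}

\begin{proof}
Since $Z/L$ is infinite-dimensional, there are unit vectors $\omega_n\in Z$ and functionals $g_n\in L^\perp$ with $\la g_n,\omega_n\ra=1$ and $\la g_n,\omega_j\ra=0$ for $j\ne n$. Put
\[
Jv=\sum_{n\ge1}2^{-n-2}\la h_n,v\ra\,\omega_n.
\]
If $Jv\in L$, applying $g_n$ gives $\la h_n,v\ra=0$ for all $n$, so $v=0$. The other properties follow from the absolute convergence of the series in the operator norm.
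\end{proof}

\begin{lemma}\label{sequence}
Let $T:Z\to X$ be a bounded operator such that $T|_L$ is not upper semi-Fredholm. Then there are $S$ and $J$ as in Lemma~\ref{tilt}, a functional $a\in Z^*$, and vectors $v_n\in S$ such that
\begin{equation}\label{vn}
\la a,v_n\ra=1,\qquad Tv_n\to0,\qquad Jv_n\to0.
\end{equation}
The norm of $a$ can be taken arbitrarily small.
\end{lemma}

\begin{proof}
The operator $T$ is not bounded below on any closed finite-codimensional subspace of $L$, since otherwise $T|_L$ would be upper semi-Fredholm. So we can choose, inductively, unit vectors $l_n\in\Lambda$ and norm-one functionals $f_n\in Z^*$ with
\[
\|Tl_n\|\le1/n,\qquad\la f_n,l_n\ra=1,\qquad\la f_j,l_n\ra=0\quad(j<n).
\]
The closed linear span $S$ of $(l_n)$ is separable. It therefore has a separating sequence of functionals, and Lemma~\ref{tilt} provides $J$. After passing to a subsequence, $(Jl_n)$ converges.

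Put $d_n=l_n-l_{n+1}$ and $\eta_n=\|Td_n\|+\|Jd_n\|$. Then $\|d_n\|\ge1$ and $0<\eta_n\to0$, so $(d_n/\eta_n)$ is unbounded. By the uniform boundedness principle, there is $a\in Z^*$, of any prescribed positive norm, with $|\la a,d_n\ra|/\eta_n\to\infty$ along a subsequence. Along this subsequence, $v_n=d_n/\la a,d_n\ra$ satisfies~\eqref{vn}.
\end{proof}

We can now answer Question~3.

\begin{theorem}\label{classification}
Let $X,Y$ be Banach spaces, $G$ a convex map, and $\oz\in\gph G$.
\begin{itemize}
\item[\rm(a)] $\partial\mu(\ox)=A_0$ for all admissible gpc functions $\varphi$ if and only if $K$ is gpc and $L$ has finite dimension or finite codimension.
\end{itemize}
Suppose in addition that $K$ is gpc, as is the case when $G$ is gpc.
\begin{itemize}
\item[\rm(b)] $\partial\mu(\ox)=B_s$ for all admissible gpc functions $\varphi$ if and only if $\codim L<\infty$ or $L$ is reflexive.
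\item[\rm(c)] $\partial\mu(\ox)=A$ for all admissible gpc functions $\varphi$ if and only if $\codim L<\infty$ or $\pi|_L$ is upper semi-Fredholm. If this condition fails, some admissible gpc function gives $A=\emptyset$ and $\partial\mu(\ox)=X^*$.
\item[\rm(d)] $\partial^\infty\mu(\ox)=A^\infty$ for all admissible gpc functions $\varphi$ if and only if the condition in {\rm(c)} holds or $\dom G=\{\ox\}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $K$ be gpc and let $\varphi$ be an admissible gpc function. By Theorem~\ref{main}, $\partial\mu(\ox)=B$. We use the representation~\eqref{PV}.

(a) If $L$ has finite dimension or finite codimension, then $V$ is weakly$^*$ closed, as in the proof of Theorem~\ref{free}. So $B=A_0$. This also covers the case $\codim L<\infty$ in (b) and (c).

(b) Let $L$ be reflexive and let $r:Z^*\to L^*$ be the restriction map. If $z^*\in\overline V$, then $r(z^*)$ lies in the weak$^*$ closure of the subspace $r(V)$. By reflexivity, this is its norm closure. Since $L^\perp\subset V$, the Hahn--Banach theorem gives
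\[
\operatorname{dist}(z^*,V)=\operatorname{dist}(r(z^*),r(V))=0.
\]
Thus $V$ is norm dense in $\overline V$, and $B=B_s$.

(c) Let $\pi|_L$ be upper semi-Fredholm. Take $x^*\in B$ and a finite-dimensional subspace $F\subset X$. The subspace $F'=L\cap\pi^{-1}(F)$ is finite-dimensional. Hence $V$ and $\overline V$ have the same image under restriction to $F'$. By~\eqref{PV}, some $s\in\Omega$ agrees with $(x^*,0)$ on $F'$.

In particular, $s$ vanishes on $\ker(\pi|_L)\subset F'$. As $\pi(L)$ is closed, the open mapping theorem yields a continuous linear functional $\ell$ on $\pi(L)$ with $s=\ell\circ\pi$ on $L$. The functionals $\ell$ and $x^*|_F$ agree on $\pi(L)\cap F=\pi(F')$. Their common linear extension to $\pi(L)+F$ is continuous, because $\pi(L)$ is closed and has finite codimension in that space. Extend it further to $u^*\in X^*$. Then $(u^*,0)\in s+L^\perp\subset\Omega$. So $u^*\in A_0$ and $u^*=x^*$ on $F$. Since $F$ is arbitrary, $x^*\in A$.

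(d) Under the condition in (c), apply (c) to the admissible gpc function $\delta(\cdot;\dom\varphi)$. Its subdifferential at $\oz$ is $\partial^\infty\varphi(\oz)$, and its optimal value function is $\delta(\cdot;\dom\mu)$. This gives $\partial^\infty\mu(\ox)=A^\infty$. If $\dom G=\{\ox\}$, then $X^*\times\{0\}\subset N$, and both sets equal $X^*$.

\smallskip
\emph{Necessity.} In (a), Theorem~\ref{free} shows that $K$ is gpc. So in all four cases we may assume that $K$ is gpc and that the stated condition fails. In particular, $\codim L=\infty$.

Given $S$ and $J$ as in Lemma~\ref{tilt} and $a\in Z^*$, define $R:S\to Z$ by $Rv=v+Jv$, and put
\begin{equation}\label{phi}
E=R(S),\qquad\varphi(z)=\la a,z-\oz\ra+\delta(z-\oz;E).
\end{equation}
Since $\|Rv\|\ge\frac34\|v\|$, the subspace $E$ is closed and $\varphi$ is gpc. If $Rv\in L$, then $Jv\in L$ and $v=0$. Thus $E\cap L=\{0\}$. By~\eqref{single}, $\varphi$ is admissible and $\partial\mu(\ox)=X^*$. Moreover, $\Omega=a+E^\perp+N$, and every element of $N$ vanishes on $S\subset\Lambda$.

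(a) and (c). Choose $S,J,a,v_n$ by Lemma~\ref{sequence}, with $T=0$ for (a) and $T=\pi$ for (c). Suppose that $x^*\in A_0$, say $(x^*,0)=a+c+b$ with $c\in E^\perp$ and $b\in N$. Evaluating at $Rv_n$ gives
\[
\la x^*,\pi v_n\ra+\la x^*,\pi Jv_n\ra=1+\la a+b,Jv_n\ra.
\]
Hence $\la x^*,\pi v_n\ra\to1$. In case (a), this shows that $0\notin A_0$. In case (c), we have $\pi v_n\to0$, so no such $x^*$ exists and $A=\emptyset$.

(b) Here $L$ is not reflexive, so neither is $\Lambda$. By the Eberlein--\v Smulian theorem, $\Lambda$ contains a separable nonreflexive closed subspace $S$. Take $\xi\in S^{**}\setminus S$. The hyperplane $\ker\xi\subset S^*$ separates the points of $S$, since a vector annihilating it is a multiple of $\xi$. As $S\setminus\{0\}$ is a Lindel\"of space, some sequence $(h_n)$ in the unit ball of $\ker\xi$ already separates the points of $S$. Let $J$ be given by Lemma~\ref{tilt}, so that $J^*(Z^*)\subset\ker\xi$.

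Since $R$ is bounded below, $R^*$ is surjective. Choose $a$ in~\eqref{phi} with $\xi(R^*a)=1$. The norm-continuous functional $\xi\circ R^*$ vanishes on $E^\perp$. It also vanishes on $N$, because $R^*b=J^*b$ for $b\in N$. So it equals $1$ on the norm closure of $\Omega$, and $0\in\partial\mu(\ox)\setminus B_s$.

(d) Since $\dom G\ne\{\ox\}$, there is $k\in K$ with $\pi k\neq0$. Apply Lemma~\ref{sequence} with $T=\pi$ and $\|a\|\,\|k\|\le\frac14$. Instead of~\eqref{phi}, take
\[
E=\{v+Jv+\la a,v\ra k\mid v\in S\},\qquad\varphi=\delta(\cdot;\oz+E).
\]
As before, $E$ is closed and $E\cap L=\{0\}$. So $\varphi$ is admissible and $\partial^\infty\mu(\ox)=X^*$. Let $x^*\in A_0^\infty$, say $(x^*,0)=c+b$ with $c\in E^\perp$ and $b\in N$. Evaluating at $v_n+Jv_n+k\in E$ and letting $n\to\infty$, we get
\[
\la x^*,\pi k\ra=\la b,k\ra\le0.
\]
Thus $A^\infty$ lies in a weakly$^*$ closed half-space and differs from $X^*$.
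\end{proof}

\begin{remark}
Let $G$ be gpc. Then $L$ is the subspace parallel to the affine hull of $\gph G$, so the conditions in Theorem~\ref{classification} do not depend on $\oz$. The graph has nonempty interior relative to $\oz+L$; see~\cite[Proposition~2.197]{BS00}. Hence $\pi|_L$ is upper semi-Fredholm exactly when the values of $G$ are finite-dimensional and the affine hull of $\dom G$ is closed. In particular, both lower estimates of~\cite{ALY24} are always exact when $\dim Y<\infty$. In the Hilbert space example of~\cite[Theorem~3.2]{YAHL24}, one has $\dim X=1$ and $\dim L=\codim L=\infty$. By (c) and (d), each lower estimate is strict for a suitable gpc objective whenever a gpc map between Banach spaces has these dimensions and $\dom G$ is not a singleton.
\end{remark}

\section{Conclusions}\label{s6}

The exact formulas of~\cite{YAHL24} have been extended to the largest classes of convex data that contain the gpc ones and are defined by separate conditions on the objective function and the constraint map. In Banach spaces, the formula with closure for gpc objectives and the closure-free formula for polyhedral objectives hold together, at all points of a closed convex graph, precisely when that graph is locally gpc. For gpc constraint maps, the validity for all gpc objectives of the closure-free formula, of the norm-closure formula, and of equality in the lower estimates has been characterized through the subspace parallel to the graph.

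Two problems are left open here. One is to extend the results of Sections~\ref{s4} and~\ref{s5} beyond Banach spaces. The other is to find analogues of Theorem~\ref{classification}(b)--(d) when the cone $K$ is not gpc.

\end{document}
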